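# Does Momentum Accelerate Margin Maximization with One Example per Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

With full gradients, momentum maximizes the margin of a linear classifier at rate $\tilde O(1/t^2)$. Ji, Srebro and Telgarsky (2021) proposed a version that samples one example per step, and so needs only one row of the kernel matrix. They proved an $O(1/\sqrt t)$ rate with momentum switched off, and left open the analysis with momentum. This paper resolves that problem. For $n$ examples with maximum margin $\gamma$, the last iterate of the unmodified method has margin gap $O(\ln n/(\gamma t))$, which is optimal in high dimension up to the logarithm. In dimension $d$, a smaller constant step size gives $\tilde O(\sqrt d/(\gamma t^{3/2}))$. On any fixed dataset, every constant step size gives the full-batch rate $\tilde O(1/t^2)$, whereas no step size schedule attains an exponent above one without momentum. The main difficulty is that the sampling noise does not vanish. We control it with a time-reversal inequality and a stability lemma for momentum on polyhedral functions.

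## 1 Introduction

On separable data, first-order methods with an exponential-tailed loss tend to select the classifier of largest margin. How quickly they do so depends on the method. After $t$ steps, the gap to the maximum margin is $O(1/\ln t)$ for gradient descent [15], $O(1/t)$ for normalized gradient descent [10], and $\tilde O(1/t^2)$ once the momentum factor $t/(t+1)$ is added [9, 19]. Each of these steps uses the whole training set. For a kernel method, this means all $n^2$ entries of the Gram matrix.

Ji, Srebro and Telgarsky [9, Algorithm 2] therefore replaced the normalized gradient by a single example, drawn with probability proportional to its current loss. We call the resulting method *sampled momentum*. They ran it successfully with momentum $t/(t+1)$ and step size one. Their analysis, however, needs zero momentum and a step size of order $1/\sqrt t$, and they leave the version with momentum open [9, Section 4]. There is reason to doubt that acceleration survives. The variance of the sampled gradient stays of constant order while several support vectors compete, and a momentum factor close to one retains each error for a long time. This leads to the question:

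> *Does momentum still accelerate margin maximization when each step uses a single example?*

We show that it does. The bounds concern the last iterate and need no mini-batches, variance reduction or restarts.

**Theorem 1 (informal).** *Consider $n$ examples in the unit ball, spanning a space of dimension $d$, with maximum margin $\gamma>0$. The margin gap of sampled momentum is:*

- *$O(\ln n/(\gamma t))$ with step size one;*
- *$\tilde O(\sqrt d/(\gamma t^{3/2}))$ with a constant step size chosen from $d$, $n$ and the horizon $t$;*
- *$O(\ln^2 t/t^2)$ for every dataset, and $O(1/t^2)$ in expectation for almost every dataset, with any constant step size. In this item the constants depend on the dataset and the step size.*

**Table 1.** Guarantees for the methods of [9]. The constant $C$ depends on the dataset and the step size.

| Examples per step | Momentum | Step size | Margin gap | Reference |
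|---|---|---|---|---|
| $n$ | $t/(t+1)$ | $1$ | $O(\ln n\ln t/(\gamma t^2))$ | [9] |
| $1$ | none | $\sqrt{\ln n/t}$ | $O(\sqrt{\ln n}/(\gamma\sqrt t))$ | [9] |
| $1$ | $t/(t+1)$ | $1$ | $O(\ln n/(\gamma t))$ | Theorem 2 |
| $1$ | $t/(t+1)$ | $\tilde\Theta(\sqrt{d/t})$ | $\tilde O(\sqrt d/(\gamma t^{3/2}))$ | Theorem 3 |
| $1$ | $t/(t+1)$ | any constant | $C\ln^2t/t^2$ | Theorem 4 |

The paper makes three contributions.

- We give the first convergence analysis of sampled momentum. With the parameters used in the experiments of [9], the iteration bound is quadratically smaller than the one known without momentum.
- We develop two ways of limiting the accumulation of persistent noise. One compares the probability of a trajectory with that of its time reversal. The other bounds the energy gained by momentum on a polyhedral function, uniformly in the starting point and the horizon.
- We show that the exponents in the first and third items of Theorem 1 are exact, and that the second and third items are impossible without momentum.

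**Organization of This Paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 treat the three items of Theorem 1 in turn, and Section 7 discusses their scope. The appendix contains complete proofs.

## 2 Further related works

**Margin Maximization with Momentum.** B. Wang et al. [18] prove that gradient descent and stochastic gradient descent with a fixed momentum factor converge to the max-margin direction, with iterates of logarithmic norm. We use two ingredients of their analysis. The first is a potential made of the objective and the squared velocity, for which see also [16]. The second is that past gradients cannot cancel in the momentum when they lie on one side of a hyperplane. G. Wang et al. [19] remove the factor $\ln t$ from the full-batch rate of [9] by adjusting the step size. Li, Tang and Zou [13] study normalized steepest descent with mini-batches. None of these works covers momentum with loss-proportional sampling.

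**Other Algorithms for the Hard-Margin Problem.** The batch perceptron [4] and the sampling method of Clarkson, Hazan and Woodruff [3] have rates of order $1/\sqrt t$. Gilbert's algorithm adds the worst example at each step with a line search. Its best iterate has gap $O(1/(\gamma t))$, which matches a sparsity lower bound [2, 6]. Frank–Wolfe variants with away or pairwise steps converge linearly, at a speed that depends on the geometry of the dataset [12]. Kornowski and Shamir [11] give dimension-free oracle lower bounds and survey algorithms with stronger access to the data.

**Momentum with Nonsmooth or Noisy Gradients.** Nesterov's extrapolation is known to give last-iterate guarantees for nonsmooth objectives under decaying step sizes [17]. On smooth objectives it produces a friction proportional to the Hessian [14]. Comparing forward and backward path probabilities is the idea behind fluctuation theorems [5], and our covering step is a standard coding argument [7]. The stability lemma in Section 6 is related to the perceptron cycling theorem [1], which concerns first-order recursions, and to the stability of scalar second-order sigma-delta schemes [20].

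## 3 Preliminaries

**Problem setting.** We absorb the labels into the features, so the dataset is $x_1,\dots,x_n$ with $n\ge2$. The examples may lie in any real Hilbert space. We work in their span, whose dimension is $d\le n$. The margin of $w\ne0$ is $\min_i\langle w,x_i\rangle/\|w\|$.

**Optimizer.** Let $q_i(w)=e^{-\langle w,x_i\rangle}/\sum_je^{-\langle w,x_j\rangle}$. Sampled momentum with step size $\eta>0$ starts from $w_0=m_{-1}=0$ and iterates
$$
i_t\sim q(w_t),\qquad m_t=\frac t{t+1}\,(m_{t-1}+x_{i_t}),\qquad w_{t+1}=w_t+\eta\,(m_t+x_{i_t}).\tag{1}
$$
If the scores $\langle w_t,x_j\rangle$ and $\langle m_t,x_j\rangle$ are stored, a step takes one row of the Gram matrix and $O(n)$ time and memory. We write $\mathcal F_t=\sigma(i_0,\dots,i_{t-1})$.

**Assumptions.** Only one assumption is needed.

**Assumption 1 (Bounded Separable Data).** $\|x_i\|\le1$ for all $i$, and $0\notin\operatorname{conv}\{x_1,\dots,x_n\}$.

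Let $p$ be the point of smallest norm in the convex hull, and let $\gamma=\|p\|$. Then $\langle x_i,p\rangle\ge\gamma^2$ for all $i$. The maximum margin is $\gamma$, and it is attained in the direction of $p$.

**Definition 1.** The *margin gap* of $w\neq0$ is $\operatorname{gap}(w)=\gamma-\min_i\langle w,x_i\rangle/\|w\|$. An example is a *support vector* if $\langle x_i,p\rangle=\gamma^2$. The dataset is *non-degenerate* if $p$ is a convex combination of all the support vectors with positive coefficients.

Almost every separable dataset is non-degenerate [15, Lemma 12].

**Centered variables.** Put $z_i=p-x_i$ and $h(u)=\max_i\langle z_i,u\rangle$. The definition of $p$ gives
$$
\|z_i\|\le1,\qquad\langle z_i,p\rangle\le0,\qquad h\ge0 .
$$
If $\theta$ is the angle between $w$ and $p$, then
$$
\operatorname{gap}(w)=\gamma(1-\cos\theta)+h(w)/\|w\|.\tag{2}
$$
In particular, a vanishing gap implies convergence to the max-margin direction.

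Define $y_t=w_t/\eta$, $u_t=y_t-m_{t-1}$ and $\Delta_t=u_t-u_{t-1}$, with $\Delta_0=0$. Let $b_0=0$ and $b_t=1-1/t$ for $t\ge1$. Then $m_{t-1}=b_t\Delta_t$, and (1) takes Nesterov's form
$$
y_t=u_t+b_t\Delta_t,\qquad u_{t+1}=y_t+x_{i_t},\qquad\Delta_{t+1}=b_t\Delta_t+x_{i_t}.\tag{3}
$$
We subtract the velocity that would result if every sample were $p$. Let $c_0=0$ and $c_{t+1}=b_tc_t+1$, so that $c_1=1$ and $c_t=t/2$ for $t\ge2$. With $v_t=\Delta_t-c_tp$ and $g_t=z_{i_t}$,
$$
v_{t+1}=b_tv_t-g_t,\qquad u_{t+1}=u_t+v_{t+1}+c_{t+1}p.\tag{4}
$$

## 4 The margin rate of sampled momentum

We begin with a bound that is independent of the dimension.

**Theorem 2.** *Under Assumption 1, let $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,*
$$
\operatorname{gap}(w_t)\le\frac{74+36\,\eta^{-1}\ln n}{\gamma\,(t+1)}+\frac{36\ln(1/\delta)}{\eta\gamma\,(t+1)^2}.
$$

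With $\eta=1$ and constant $\delta$, a gap of $\alpha$ is reached in $O(\ln n/(\gamma\alpha))$ steps. The bound of [9] without momentum is $O(\ln n/(\gamma\alpha)^2)$.

**Remark 1 (On optimality).** The iterate $w_t$ is a nonnegative combination of at most $t$ examples. The sparsity argument of [2, 6], restated below in our normalization, shows that Theorem 2 with $\eta=1$ is optimal up to the factor $\ln n$.

**Proposition 1.** *Let $0<\gamma\le1/2$ and let $t\ge2/\gamma^2$ be an integer. There is a non-degenerate dataset with $n=d=t+1$ and maximum margin $\gamma$ on which every nonzero nonnegative combination of at most $t$ examples has gap at least $3/(16\gamma t)$.*

The proof of Theorem 2 has two stages. The later sections sharpen the first stage and reuse the second.

**Stage I: Potential Dynamics.** Define the potential and the sampling error by
$$
\Phi_t=h(u_t)+\tfrac12\|v_t\|^2,\qquad\varepsilon_t=h(u_{t+1})-\langle g_t,u_{t+1}\rangle\ge0 .
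$$
A single example is a poor estimate of the normalized gradient. It is nevertheless a good approximate subgradient of $h$, because the softmax rarely picks an example whose score is far from the worst one.

**Lemma 1.** *For every $t\ge0$,*
$$
\Phi_{t+1}\le\Phi_t-\tfrac12(1-b_t^2)\|v_t\|^2+\varepsilon_t,\qquad\mathbb E[e^{\eta\varepsilon_t}\mid\mathcal F_t]\le ne^{2\eta}.\tag{5}
$$
*Moreover, with probability at least $1-\delta$, for all $t\ge0$,*
$$
\Phi_t\le\sum_{k<t}\varepsilon_k\le\Big(2+\frac{\ln n}\eta\Big)t+\frac{\ln(1/\delta)}\eta.\tag{6}
$$

**Stage II: Margin Dynamics.** The samples cannot cancel in the direction of $p$, so $\|w_t\|$ grows quadratically. The potential then controls both terms of (2).

**Lemma 2.** *For $t\ge1$, let $\bar\Phi_t=\frac89\cdot\frac{\Phi_t+\sum_{k=1}^t\Phi_k}{t+1}+\frac19\Phi_{t+1}$, a convex combination of $\Phi_1,\dots,\Phi_{t+1}$. Then*
$$
\operatorname{gap}(w_t)\le\frac{36\,\bar\Phi_t+4}{\gamma\,(t+1)^2}.
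$$

Both lemmas and Theorem 2 are proved in Appendix A.

## 5 Control the sampling noise by reversing time

Lemma 1 lets the potential grow by a constant at every step. In the example of Proposition 1, growth of this order is forced by the large dimension. Once $t$ exceeds the dimension, a faster rate is possible.

**Theorem 3.** *Under Assumption 1, let $t\ge2$, $0<\eta\le1$ and $D=d\ln t+\ln n$. For a universal constant $C_0$,*
$$
\mathbb E\operatorname{gap}(w_t)\le C_0\Big(\frac D{\eta\gamma t^2}+\frac\eta{\gamma t}\Big).
$$
*In particular, if $t\ge D$ and $\eta=\sqrt{D/t}$, then $\mathbb E\operatorname{gap}(w_t)\le2C_0\sqrt D/(\gamma t^{3/2})$.*

**Remark 2 (On the number of kernel rows).** Theorems 2 and 3 together give gap $\alpha$ after
$$
\tilde O\Big(\min\big\{(\gamma\alpha)^{-1},\ d^{1/3}(\gamma\alpha)^{-2/3}\big\}\Big)
$$
steps. When $d\ll1/(\gamma\alpha)$, this improves on the $O(1/(\gamma\alpha))$ guarantee of Gilbert's algorithm at the same cost per step. The bound involves no geometric condition number other than $\gamma$.

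The intuition is that the covariance of a softmax sample equals the Hessian of log-sum-exp. The noise therefore enters in the same directions in which extrapolation creates friction. The proof makes this precise through a likelihood ratio.

The index $i_k$ is drawn from the softmax at $y_k=u_k+b_k\Delta_k$. An observer who watches the trajectory backwards can try to predict $i_k$ from the softmax at the mirrored point
$$
a_k=u_k-\Delta_{k+1}.
$$
To start, this observer needs only the final state, which takes $O(d\ln t)$ bits to describe accurately enough. Backward prediction thus cannot be much better than the true forward law.

**Lemma 3.** *For $0<\eta\le1$ and $t\ge3$,*
$$
\mathbb E\sum_{k=2}^{t-1}\ln\frac{q_{i_k}(\eta a_k)}{q_{i_k}(\eta y_k)}\le2+2d\ln(3t^5).
$$

On the other hand, the expected sum has a telescoping lower bound. This bound contains $\eta\,\mathbb E\Phi_t$ and loses only $4\eta^2$ per step, which gives the following estimate.

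**Lemma 4.** *For $0<\eta\le1$ and $t\ge3$, we have $\max_{1\le k\le t}\mathbb E\Phi_k\le2B_t$, where*
$$
B_t=\frac{2+2d\ln(3t^5)+2\ln n}\eta+5+4\eta t .
$$

Stage II then yields Theorem 3. The details are in Appendix B.

## 6 Recover the full-batch rate on a fixed dataset

### 6.1 The quadratic rate

We now fix the dataset and the step size, for instance $\eta=1$, and let $t$ grow.

**Theorem 4.** *Under Assumption 1, let $\eta>0$. There is a constant $C$, depending only on the dataset and $\eta$, such that the following hold for every $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, $\operatorname{gap}(w_t)\le C\ln^2(2t/\delta)/t^2$ for all $t\ge1$.*

*(b) If the dataset is non-degenerate, then for each $t\ge1$, $\operatorname{gap}(w_t)\le C\ln(2/\delta)/t^2$ with probability at least $1-\delta$. In particular, $\mathbb E\operatorname{gap}(w_t)=O(1/t^2)$.*

**Remark 3 (On the step size).** No upper bound on $\eta$ is required. Since the margin is scale invariant, $\eta$ only determines how sharply the sampling concentrates on the worst examples.

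The proof rests on a deterministic statement about momentum with factor exactly one.

**Definition 2.** Let $Z$ be a finite nonempty subset of the unit ball of a Euclidean space, and let $h_Z(u)=\max_{z\in Z}\langle z,u\rangle$. A *$(Z,\varepsilon)$-orbit* is a sequence $(u_k,v_k)_{k=s}^t$ such that, for $s\le k<t$,
$$
v_{k+1}=v_k-g_k,\qquad u_{k+1}=u_k+v_{k+1},\qquad g_k\in Z,\qquad\langle g_k,u_{k+1}\rangle\ge h_Z(u_{k+1})-\varepsilon .
$$
Its *energy* is $H_k=h_Z(u_k)+\frac12\|v_k\|^2$.

A single step may raise the energy by nearly $\varepsilon$. These gains cannot add up, even if the $g_k$ are chosen by an adversary.

**Lemma 5.** *For every $Z$ there is $K\ge1$ such that every $(Z,\varepsilon)$-orbit with $\varepsilon\ge2$ satisfies*
$$
H_t-H_s\le\varepsilon^K-\|v_t-v_s\|/K .
$$

We prove this by induction on $|Z|$. While the velocity is large and nearly constant, the orbit crosses a suitable hyperplane at most once. On either side of it some element of $Z$ cannot be selected, so the induction hypothesis applies. Starting a new piece requires a change of velocity, and the negative term pays for it.

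To apply the lemma, let $I$ be the set of examples that have positive weight in some convex representation of $p$. While only examples in $I$ are sampled, their part of the potential has negative drift whenever it is large. On non-degenerate data, the other examples are eventually never sampled. In general they lie on one side of a hyperplane, so their contributions to $v_t$ cannot cancel, and they are sampled only $O(\sqrt{\Phi_t})$ times between $t/2$ and $t$. Appendix C carries out these steps.

### 6.2 What if momentum is removed?

Two examples suffice to show that the exponent in Theorem 4 is exact and that it requires momentum.

**Proposition 2.** *Let $x_1=(1,1)/\sqrt2$ and $x_2=(1,-1)/\sqrt2$.*

*(a) For every $\eta>0$ and $t\ge2$, every trajectory of (1) satisfies $\max_{|k-t|\le1}\operatorname{gap}(w_k)\ge1/(8(t+1)^2)$.*

*(b) Let $w_0=0$, $i_t\sim q(w_t)$ and $w_{t+1}=w_t+\eta_tx_{i_t}$, with any deterministic step sizes $\eta_t>0$. Then $\sum_{t\ge1}\mathbb E\operatorname{gap}(w_t)=\infty$.*

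Part (b) rules out every rate $O(t^{-1-c})$ with $c>0$. The proof is in Appendix D.

## 7 Discussions

**Relation to the Reported Experiments.** In [9], momentum with step size one clearly outperforms the parameters covered by the theory of that paper. Theorems 2 and 4 apply to exactly this choice. The multiclass version in [9] is a reduction to a binary dataset, so it inherits our bounds.

**Dependence on the Dataset.** The constants in Theorems 2 and 3 are universal. The constant in Theorem 4 comes from an induction over subsets of the support vectors and can be very large. Some dependence is unavoidable, since Proposition 1 forces $C=\Omega(n/\gamma)$ on certain datasets. Theorem 4 determines the exponent of this particular method. It does not improve on the linear convergence that away-step methods [12] have on a fixed dataset.

## 8 Conclusion

Momentum accelerates margin maximization even when each step uses one sampled example. Up to logarithmic factors, the sampled method of Ji, Srebro and Telgarsky has worst-case rate $1/t$ in high dimension and rate $1/t^2$ on each fixed dataset. A tuned step size gives the uniform rate $\sqrt d/t^{3/2}$. It remains open whether the term $\eta/(\gamma t)$ in Theorem 3 can be removed, which would give the quadratic rate with a constant linear in $d$.

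---

# Supplementary Materials

## A Preparations and the dimension-free rate

Throughout the appendix we use that $h$ is $1$-Lipschitz. We also use the bounds $\|\Delta_t\|\le t$, $\|v_t\|\le t$ and $\|u_t\|\le t^2$, which follow from (3) and (4).

**Proof of Lemma 1.** By (4) and $\langle g_t,p\rangle\le0$,
$$
h(u_{t+1})=\langle g_t,u_{t+1}\rangle+\varepsilon_t\le h(u_t)+\langle g_t,v_{t+1}\rangle+\varepsilon_t .
$$
Also,
$$
\tfrac12\|v_{t+1}\|^2+\langle g_t,v_{t+1}\rangle\le\tfrac12\|v_{t+1}+g_t\|^2=\tfrac12b_t^2\|v_t\|^2 .
$$
Adding these gives the first part of (5).

Since $\|u_{t+1}-y_t\|\le1$, we have $\varepsilon_t\le h(y_t)-\langle g_t,y_t\rangle+2$. The probability $q_i(w_t)$ is proportional to $e^{\eta\langle z_i,y_t\rangle}$, so
$$
\mathbb E\big[e^{\eta(h(y_t)-\langle g_t,y_t\rangle)}\mid\mathcal F_t\big]=\frac{ne^{\eta h(y_t)}}{\sum_je^{\eta\langle z_j,y_t\rangle}}\le n .
$$
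This proves the second part. Consequently $(ne^{2\eta})^{-t}\exp(\eta\sum_{k<t}\varepsilon_k)$ is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Since $\Phi_0=0$, (6) follows. ∎

**Proof of Lemma 2.** By (3) and (4),
$$
y_t=A_tp+\sum_{k=1}^tv_k+b_tv_t,\qquad A_t=\sum_{k=1}^tc_k+b_tc_t=\frac{t(t+3)}4\ge\frac{(t+1)^2}4 .
$$
Induction in (4) gives $\langle v_k,p\rangle\ge0$. Hence $\|y_t\|\ge\gamma A_t$, and the angle $\theta$ between $y_t$ and $p$ is acute. By Cauchy–Schwarz and $\|v_k\|^2\le2\Phi_k$,
$$
\gamma(1-\cos\theta)\le\gamma\sin^2\theta\le\gamma\,\frac{\|y_t-A_tp\|^2}{\|y_t\|^2}\le\frac{32\,\big(\Phi_t+\sum_{k=1}^t\Phi_k\big)}{\gamma\,(t+1)^3}.
$$
Moreover $h(y_t)\le h(u_{t+1})+1\le\Phi_{t+1}+1$, so $h(y_t)/\|y_t\|\le4(\Phi_{t+1}+1)/(\gamma(t+1)^2)$. Insert both bounds into (2). ∎

**Proof of Theorem 2.** On the event (6), $\bar\Phi_t\le(2+\eta^{-1}\ln n)(t+1)+\eta^{-1}\ln(1/\delta)$. Apply Lemma 2 and use $4\le2(t+1)$. ∎

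## B The dimension-dependent rate

Define
$$
f(u)=\frac1\eta\ln\sum_ie^{\eta\langle z_i,u\rangle}.
$$
This function is convex and satisfies $0\le h\le f\le h+\eta^{-1}\ln n$. Its gradient is $\sum_iq_i(\eta u)z_i$. Its Hessian is $\eta$ times the covariance of $z_i$ under $q(\eta u)$, so $\nabla f$ is $\eta$-Lipschitz. Finally,
$$
\ln q_i(\eta u)=\eta\big(\langle z_i,u\rangle-f(u)\big),\tag{7}
$$
which is a $2\eta$-Lipschitz function of $u$.

### B.1 The time-reversal inequality

**Proof of Lemma 3.** Take any terminal state $\sigma=(u'_t,\Delta'_t)$ and any index sequence $\iota=(j_2,\dots,j_{t-1})$. Run (3) backwards, setting for $k=t-1,\dots,2$
$$
u'_k=u'_{k+1}-\Delta'_{k+1},\qquad a'_k=u'_k-\Delta'_{k+1},\qquad\Delta'_k=(\Delta'_{k+1}-x_{j_k})/b_k .
$$
The point $a'_k$ depends only on $\sigma$ and $j_{k+1},\dots,j_{t-1}$. Summing first over $j_2$, then over $j_3$, and so on, shows that
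$$
Q_\sigma(\iota)=\prod_{k=2}^{t-1}q_{j_k}(\eta a'_k)
$$
is a probability distribution for each fixed $\sigma$.

Suppose that two terminal states differ by at most $t^{-3}$ in each of their two components, and use the same $\iota$ for both. Since $\prod_{j=k}^{t-1}b_j^{-1}\le t$ for $k\ge2$, their vectors $\Delta'_k$ differ by at most $t^{-2}$. Their points $a'_k$ then differ by at most $t^{-3}+(t-1)t^{-2}\le1/t$. By (7), their values of $\ln Q_\sigma(\iota)$ differ by at most $2$.

Both components of the true terminal state $\sigma^*=(u_t,\Delta_t)$ lie in the ball of radius $t^2$. This ball has a $t^{-3}$-net with at most $(3t^5)^d$ points. Let $\mathcal N$ be the set of pairs of net points.

Let $\iota^*=(i_2,\dots,i_{t-1})$. Its conditional probability given $\mathcal F_2$ is $P=\prod_{k=2}^{t-1}q_{i_k}(\eta y_k)$. Hence $\mathbb E[Q_\sigma(\iota^*)/P]=1$ for each fixed $\sigma$, and
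$$
\mathbb E\,\frac{Q_{\sigma^*}(\iota^*)}P\le e^2\sum_{\sigma\in\mathcal N}\mathbb E\,\frac{Q_\sigma(\iota^*)}P\le e^2(3t^5)^{2d}.
$$
The backward recursion from $(\sigma^*,\iota^*)$ reproduces the true points $a_k$. Jensen's inequality now gives the claim. ∎

### B.2 Potential dynamics

**Proof of Lemma 4.** By (7), the $k$-th logarithm in Lemma 3 equals $\eta L_k$, where
$$
L_k=\langle g_k,a_k-y_k\rangle+f(y_k)-f(a_k).
$$
We have $a_k-y_k=-(v_{k+1}+b_kv_k)-(c_{k+1}+b_kc_k)p$ and $g_k=b_kv_k-v_{k+1}$. Since $\langle g_k,p\rangle\le0$,
$$
\langle g_k,a_k-y_k\rangle\ge\|v_{k+1}\|^2-\|v_k\|^2.\tag{8}
$$

Write $f_k=f(u_k)$ and $\bar x_k=\mathbb E[x_{i_k}\mid\mathcal F_k]=p-\nabla f(y_k)$. Recall that $y_k=u_{k+1}-x_{i_k}$. Convexity at $u_{k+1}$ and the Lipschitz bound on $\nabla f$ give
$$
f(y_k)\ge f_{k+1}-\langle\nabla f(y_k),x_{i_k}\rangle-\eta .
$$
Next, $a_k=r_k-x_{i_k}$, where $r_k=u_{k-1}+\Delta_k/k$ lies on the segment from $u_{k-1}$ to $u_k$. Since $u_{k-1}=y_{k-2}+x_{i_{k-2}}$, we have $\|a_k-y_{k-2}\|\le3$. Therefore
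$$
f(a_k)\le f(r_k)-\langle\nabla f(a_k),x_{i_k}\rangle\le f_{k-1}+\frac{f_k-f_{k-1}}k-\langle\nabla f(y_{k-2}),x_{i_k}\rangle+3\eta .
$$
Subtracting the two estimates yields
$$
f(y_k)-f(a_k)\ge f_{k+1}-f_{k-1}-\frac{f_k-f_{k-1}}k+\langle\bar x_k-\bar x_{k-2},x_{i_k}\rangle-4\eta.\tag{9}
$$

Given $\mathcal F_k$, the inner product in (9) has mean
$$
\langle\bar x_k-\bar x_{k-2},\bar x_k\rangle\ge\tfrac12\big(\|\bar x_k\|^2-\|\bar x_{k-2}\|^2\big).
$$
For $3\le s\le t$, these lower bounds sum over $2\le k<s$ to at least $-1$. Summation by parts and $f\ge0$ give
$$
\sum_{k=2}^{s-1}\Big(f_{k+1}-f_{k-1}-\frac{f_k-f_{k-1}}k\Big)\ge f_s-f_1-f_2-\sum_{k=2}^{s-2}\frac{f_k}{k(k+1)} .
$$
Also $\|v_2\|\le1$ and $f_1+f_2\le3+2\eta^{-1}\ln n$. Sum (8) and (9), and apply Lemma 3 at time $s$. The result is
$$
\mathbb E\big[f_s+\|v_s\|^2\big]\le B_t+\sum_{k=2}^{s-2}\frac{\mathbb Ef_k}{k(k+1)} .
$$
For $s=1,2$, the left side is at most $3+\eta^{-1}\ln n\le B_t$. Let $M$ be its maximum over $1\le s\le t$. Since $\sum_{k\ge2}1/(k(k+1))=1/2$, we get $M\le B_t+M/2$. The lemma follows from $\Phi_s\le f_s+\|v_s\|^2$. ∎

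**Proof of Theorem 3.** Lemmas 2 and 4 give $\mathbb E\operatorname{gap}(w_t)\le(72B_{t+1}+4)/(\gamma(t+1)^2)$. For $t\ge2$ and $\eta\le1$, the numerator is at most a universal constant times $D/\eta+\eta t$. ∎

## C The rate on a fixed dataset

### C.1 Stability of polyhedral orbits

**Proof of Lemma 5.** The computation in the proof of Lemma 1 shows that $H_{k+1}\le H_k+\varepsilon$ on every orbit. We use induction on $|Z|$, over all Euclidean spaces. If $Z=\{g\}$, then $H_{k+1}-H_k=-\frac12\|g\|^2$. Thus $H_t-H_s=-\frac12\|g\|\,\|v_t-v_s\|$, which proves the claim. (If $g=0$, the velocity is constant.)

Let $|Z|\ge2$. All elements of $Z$ have the same component orthogonal to $\operatorname{span}(Z-Z)$. The orbit therefore splits into a singleton orbit in the orthogonal complement and an orbit of the projected set, which has the same cardinality. The two energies add. By the singleton identity, we may assume that $Z-Z$ spans the space.

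*Step 1: Constants.* There is $\omega>0$ such that every unit vector $a$ admits $z,z'\in Z$ with $\langle z'-z,a\rangle\ge\omega$. There is also $\rho>0$ with the following property: for every nonempty $Z'\subseteq Z$ with $0\notin\operatorname{conv}Z'$, some unit vector has inner product at least $\rho$ with all of $Z'$.

Let $K'$ be valid for all nonempty proper subsets of $Z$, and put
$$
B=\varepsilon^{K'},\quad V=10K'B,\quad U=\frac{2(V+1+\varepsilon)}\omega,\quad N=\Big\lceil\frac V\rho\Big\rceil,\quad R=2N(U+N)+\varepsilon .
$$
For a time interval $[k,l]$, define
$$
G[k,l]=H_l-H_k+\frac{\|v_l-v_k\|}{K'},\qquad G'[k,l]=H_l-H_k+\frac{\|v_l-v_k\|}{2K'} .
$$
Both are subadditive under concatenation. A single step has $G\le\varepsilon+1\le\frac32B$.

Call $z$ *inactive* at time $j$ if $\langle z,u_j\rangle<h_Z(u_j)-\varepsilon$. Call an interval *reducible* if some fixed $z$ is inactive at all its times. On such an interval the orbit is a $(Z\setminus\{z\},\varepsilon)$-orbit with the same energies, so $G\le B$.

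A *block* starting at $k$ ends at the first $l$ with $\|v_l-v_k\|\ge V$, or at the end of the interval under consideration if that comes first. Throughout a block, $\|v_j-v_k\|\le V+1$.

*Step 2: A block with $\|v_k\|>U$ has $G\le5B$.* Choose $z,z'$ with $\langle z'-z,v_k\rangle\ge\omega\|v_k\|$. Throughout the block,
$$
\langle z'-z,v_j\rangle>\omega U-2(V+1)=2\varepsilon .
$$
So $\langle z'-z,u_j\rangle$ increases by more than $2\varepsilon$ per step. While it is below $-\varepsilon$, the element $z'$ is inactive. Once it exceeds $\varepsilon$, the element $z$ is inactive. At most one time lies in between. The block thus consists of at most two reducible intervals and at most two single steps.

*Step 3: If $0\in\operatorname{conv}Z$, a block with $\|v_k\|\le U$ and $h_Z(u_k)>R$ has $G\le B$.* The set $Z'=\{z\in Z:\langle z,u_k\rangle>0\}$ is a nonempty proper subset of $Z$, and $0\notin\operatorname{conv}Z'$. In $N$ steps the position moves by at most $N(U+N)$. By the choice of $R$, every element outside $Z'$ is inactive at all times of the orbit in $[k,k+N]$. Only elements of $Z'$ are selected there, and $N$ such steps change the velocity by at least $N\rho\ge V$. Hence the block ends by time $k+N$ and is reducible.

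*Step 4: Concatenation.* Call $k$ *exceptional* if $\|v_k\|\le U$ and, in addition, either $0\notin\operatorname{conv}Z$ or $h_Z(u_k)\le R$. Suppose that $[k,l)$ contains no exceptional time, and split $[k,l]$ into consecutive blocks. Each block has $G\le5B$ by Steps 2 and 3. Every block but the last changes the velocity by at least $V$, so it has $G'\le5B-V/(2K')=0$. Therefore $G'[k,l]\le5B$.

If $[s,t]$ contains exceptional times, let $s'$ and $t'$ be the first and the last. Then $\|v_{t'}-v_{s'}\|\le2U$. There are two cases.

- If $0\notin\operatorname{conv}Z$, the velocity moves by at least $\rho$ in a fixed direction at every step. So $t'-s'\le2U/\rho$, and $H_{t'}-H_{s'}\le2U\varepsilon/\rho$.
- If $0\in\operatorname{conv}Z$, then $H_{s'}\ge0$ and $H_{t'}\le R+U^2/2$.

Split $[s,t]$ into $[s,s']$, $[s',t']$ and, if $t'<t$, the step $[t',t'+1]$ and the interval $[t'+1,t]$. In all cases,
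$$
G'[s,t]\le12B+2U\varepsilon/\rho+R+U^2/2+U .
$$
The right side is bounded by a polynomial in $\varepsilon$ that depends only on $Z$. Since $\varepsilon\ge2$, it is at most $\varepsilon^K$ for some $K\ge2K'$. ∎

### C.2 Structure of the support vectors

From now on, constants may depend on the dataset and $\eta$, and $C$ may change from line to line.

Let $I$ be the set of indices that have positive weight in some convex combination $\sum_i\lambda_iz_i=0$. Averaging such combinations gives one that is positive on all of $I$. Let $S=\operatorname{span}\{z_i:i\in I\}$, let $\Pi$ be the orthogonal projection onto $S$, and let $h_I(u)=\max_{i\in I}\langle z_i,u\rangle$. We need three facts.

1. *$p\perp S$.* Take the inner product of the positive combination with $p$, and use $\langle z_i,p\rangle\le0$.
2. *$h_I(u)\ge\rho\|\Pi u\|$ for some $\rho\in(0,1]$.* For nonzero $u\in S$, the numbers $\langle z_i,u\rangle$, $i\in I$, have weighted mean zero and do not all vanish. So $h_I(u)>0$, and compactness gives $\rho$.
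3. *There is $\zeta\perp S$ with $\langle z_i,\zeta\rangle\le-1$ for all $i\notin I$.* Otherwise, by separation in $S^\perp$, some convex combination of these $z_i$ lies in $S$. The positive combination shows that $S$ is the cone generated by $\{z_i:i\in I\}$. We would obtain a vanishing nonnegative combination with positive weight outside $I$, which contradicts the definition of $I$.

Put $v_t^\perp=v_t-\Pi v_t$ and $\Psi_t=h_I(u_t)+\frac12\|\Pi v_t\|^2\ge0$. Then $\Psi_t+\frac12\|v_t^\perp\|^2\le\Phi_t$. At a step with $i_k\in I$,
$$
\Pi v_{k+1}=b_k\Pi v_k-g_k,\qquad\Pi u_{k+1}=\Pi u_k+\Pi v_{k+1},\qquad v_{k+1}^\perp=b_kv_k^\perp ,
$$
and
$$
h_I(u_{k+1})\le h(u_{k+1})=\langle g_k,\Pi u_{k+1}\rangle+\varepsilon_k\le h_I(u_{k+1})+\varepsilon_k .
$$
Together with the computation of Lemma 1, this shows that at such a step
$$
\Psi_{k+1}\le\Psi_k-\tfrac12(1-b_k^2)\|\Pi v_k\|^2+\varepsilon_k,\qquad\Phi_{k+1}\le\Psi_{k+1}+\tfrac12\|v_{k+1}^\perp\|^2+\varepsilon_k.\tag{10}
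$$

### C.3 Potential dynamics

**Lemma 6.** *For every sufficiently large integer $T$, there are $R>0$ and an integer $k_0\ge1$ with the following property. If $k\ge k_0$ and $\Psi_k\ge R$, and if $i_j\in I$ and $\varepsilon_j\le\ln^2T$ for $k\le j<k+T$, then $\Psi_{k+T}\le\Psi_k-2$.*

*Proof.* If $S=\{0\}$, the statement is vacuous. Otherwise we work in $S$ and write $u,v$ for $\Pi u,\Pi v$. Let $\varepsilon=\ln^2T$. If $\|v_k\|^2\ge2k(T\varepsilon+2)$, the claim follows from (10), because $1-b_k^2\ge1/k$. In the remaining case, for $k_0$ large,
$$
\sum_{j=k}^{k+T-1}\frac{\|v_j\|}j\le\frac{T\big(\sqrt{2k(T\varepsilon+2)}+T\big)}k\le\frac1T .
$$

We first remove the damping. Let $(u_j^\circ,v_j^\circ)$ start from $(u_k,v_k)$ and use the same vectors $g_j$, with momentum factor one. Then $v_j^\circ-v_j=\sum_{l=k}^{j-1}v_l/l$, so $\|u_j^\circ-u_j\|\le1$ on the window. The new sequence is therefore a $(\{z_i:i\in I\},\varepsilon+2)$-orbit, and its energy satisfies $H_k=\Psi_k$. At the end of the window,
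$$
\tfrac12\|v_{k+T}\|^2-\tfrac12\|v_{k+T}^\circ\|^2\le-\sum_{l=k}^{k+T-1}\frac{\langle v_{k+T},v_l\rangle}l\le\sum_{l=k}^{k+T-1}\|v_{k+T}-v_l\|\frac{\|v_l\|}l\le\frac{T+1}T\le2 .
$$
Hence $\Psi_{k+T}\le H_{k+T}+3$.

We next show that the velocity must change. Let $a$ be the longer of $u_k$ and $u_k+Tv_k$, and put $\mu=\|a\|$. Then $\|v_k\|\le2\mu/T$ and $R\le\mu+2\mu^2/T^2$. So $\mu$ can be made as large as needed by increasing $R$.

Let $N=\lfloor\rho T/8\rfloor$. We have $\|u_{k+j}^\circ-u_k-jv_k\|\le T^2$ for $1\le j\le T$. Thus, for either the first $N$ or the last $N$ of these $j$,
$$
\|u_{k+j}^\circ-a\|\le\rho\mu/4+T^2 .
$$
For those $j$ and for $R$ large, Fact 2 gives
$$
\langle g_{k+j-1},a\rangle\ge h_I(a)-2\|u_{k+j}^\circ-a\|-\varepsilon-2\ge\rho\mu/2-2T^2-\varepsilon-2\ge\rho\mu/4 .
$$
So $v^\circ$ changes by at least $\rho N/4$ over an initial or final segment of the window. Apply Lemma 5 to this segment and to the rest of the window:
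$$
H_{k+T}-H_k\le2(\ln^2T+2)^K-\frac\rho{4K}\Big\lfloor\frac{\rho T}8\Big\rfloor .
$$
For large $T$ this is at most $-5$. ∎

The next lemma converts this drift into an exponential moment, in the manner of [8].

**Lemma 7.** *There are constants $T\ge1$, $\kappa>0$ and $C$, and random variables $M_t\ge0$ with $\sup_t\mathbb Ee^{\kappa M_t}\le C$, such that whenever $1\le s<t$ and $i_s,\dots,i_{t-1}\in I$,*
$$
\Phi_t\le\Big(\Psi_s-\frac{t-s}T\Big)_++\tfrac12\|v_t^\perp\|^2+M_t.\tag{11}
$$

*Proof.* For $j<0$, set $\varepsilon_j=0$ and let $\mathcal F_j$ be trivial. Define $X_k=\sum_{j=k}^{k+T-1}(\varepsilon_j+1)$. Let $Y_k=-1$ if all errors in this sum are at most $\ln^2T$, and $Y_k=X_k$ otherwise. Put $\nu=\eta/(2T)$. By (5) and the inequalities of Jensen and Markov,
$$
\mathbb E[e^{2\nu X_k}\mid\mathcal F_k]\le ne^{3\eta},\qquad\mathbb P(Y_k\ne-1\mid\mathcal F_k)\le Tne^{2\eta}e^{-\eta\ln^2T}.
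$$
Cauchy–Schwarz then gives
$$
\mathbb E[e^{\nu Y_k}\mid\mathcal F_k]\le\vartheta:=e^{-\eta/(2T)}+ne^{3\eta}\sqrt T\,e^{-(\eta/2)\ln^2T}.
$$
The second term is $o(1/T)$. Fix $T$ so large that $\vartheta<1$ and Lemma 6 applies.

Write $t_j=t-jT$ and define
$$
W_t=\sup_{j\ge0}\Big(X_{t_{j+1}}+\sum_{l=1}^jY_{t_l}\Big).
$$
The term $j=0$ shows that $W_t\ge\varepsilon_{t-1}$. Bounding the supremum of the exponentials by their sum, and conditioning window by window, gives $\mathbb Ee^{\nu W_t}\le ne^{3\eta}/(1-\vartheta)$.

Suppose first that $s\ge k_0$, and let $J=\lfloor(t-s)/T\rfloor$. For $1\le l\le J$, Lemma 6 and (10) show that $\Psi_{t_l}\ge R$ implies $\Psi_{t_{l-1}}\le\Psi_{t_l}+Y_{t_l}-1$. There are two cases.

- Suppose that $\Psi_{t_l}\ge R$ for all $1\le l\le J$. By (10), $\Psi_{t_J}\le\Psi_s+X_{t_{J+1}}-1$. Hence $\Psi_t\le\Psi_s-(J+1)+W_t$.
- Otherwise take the least $j\ge1$ with $\Psi_{t_j}<R$. Then $\Psi_t\le R+X_{t_j}+\sum_{l=1}^{j-1}Y_{t_l}\le R+W_t$.

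In both cases $\Psi_t\le(\Psi_s-(t-s)/T)_++R+W_t$.

Now let $s<k_0$. We have $\Psi_k\le2k_0^2$ for $k\le k_0$. If $t>k_0$, apply the preceding bound from time $k_0$. Either way, $\Psi_t\le2k_0^2+R+W_t$. The second part of (10) now proves (11), with $M_t=2W_t+R+2k_0^2$ and $\kappa=\nu/2$. ∎

### C.4 Proof of Theorem 4

**Part (b).** For non-degenerate data, $I$ is the set of all support vectors. So there is $\lambda>0$ with $\langle z_i,p\rangle\le-\lambda$ for all $i\notin I$.

Work on the event (6) with $\delta/2$ in place of $\delta$. Let $s=\lceil s_0+\ln(2/\delta)\rceil$, where $s_0\ge1$ is a constant to be chosen. For $k\ge s$, (6) gives $\varepsilon_k\le Ck$ and $\max_{j\le k+1}\|v_j\|\le C\sqrt k$, with $C$ independent of $s_0$ and $\delta$. By (4), $u_{k+1}=\sum_{j\le k+1}(v_j+c_jp)$. If $i_k\notin I$, then
$$
Ck\ge\varepsilon_k\ge-\langle g_k,u_{k+1}\rangle\ge\lambda k^2/4-Ck^{3/2},
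$$
which is impossible when $s_0$ is large. Thus $i_k\in I$ for all $k\ge s$.

For $t>s$, (11) and $\|v_t^\perp\|\le\|v_s^\perp\|$ give $\Phi_t\le\Phi_s+M_t$. For $t\le s$, (6) gives $\Phi_t\le Cs$. Therefore $\bar\Phi_t\le Cs+\bar M_t$, where $\bar M_t$ is the corresponding convex combination of $M_1,\dots,M_{t+1}$. By convexity, $\mathbb Ee^{\kappa\bar M_t}\le C$. So $\bar M_t\le C\ln(2/\delta)$ with probability at least $1-\delta/2$. Lemma 2 gives the tail bound, and integrating it gives the bound in expectation.

**Part (a).** Fix a horizon $t_*\ge2$, and put $\Lambda=\ln(2t_*/\delta)\ge1$. By Lemmas 1 and 7 and a union bound, with probability at least $1-\delta$,
$$
\varepsilon_k\le C\Lambda,\qquad M_k\le C\Lambda,\qquad\Phi_k\le C(k+\Lambda)\qquad\text{for all }1\le k\le t_* .
$$
Work on this event, and let $\tau$ maximize $\Phi_k$ over $1\le k\le t_*$. We show that $\Phi_\tau\le C\Lambda^2$. This is clear if $\tau<6\Lambda$. Otherwise $\Phi_\tau\le C_1\tau$ for a constant $C_1\ge1$.

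Let $N$ be the number of $k\in[\lceil\tau/2\rceil,\tau)$ with $i_k\notin I$. Solving (4) gives $v_\tau=-\sum_{k=1}^{\tau-1}\frac k{\tau-1}g_k$. By Fact 3, $\langle\zeta,v_\tau\rangle\ge N/2$, and so
$$
N\le2\|\zeta\|\sqrt{2\Phi_\tau}.\tag{12}
$$

Split $[\lceil\tau/2\rceil,\tau]$ into these $N$ single steps and at most $N+1$ stretches that use only indices in $I$. Put $c=1/(C_1T)\le1$. We claim that every piece $[s,t]$ satisfies
$$
\Phi_t\le\Big(1-\frac{c(t-s)}\tau\Big)\Phi_s+C\Lambda.\tag{13}
$$
For a single step, this follows from (5) and $c\Phi_s/\tau\le1$. For a stretch, $\Psi_s\le C_1\tau$ gives
$$
\Big(\Psi_s-\frac{t-s}T\Big)_+\le\Big(1-\frac{c(t-s)}\tau\Big)\Psi_s .
$$
In addition,
$$
\|v_t^\perp\|^2=\Big(\frac{s-1}{t-1}\Big)^2\|v_s^\perp\|^2\le\Big(1-\frac{t-s}\tau\Big)\|v_s^\perp\|^2 .
$$
So (13) follows from (11).

The pieces have total length at least $\tau/3$. Composing (13), and using (12) and the maximality of $\Phi_\tau$, we obtain
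$$
\Phi_\tau\le e^{-c/3}\Phi_\tau+C\Lambda\big(1+\sqrt{\Phi_\tau}\big).
$$
Hence $\Phi_\tau\le C\Lambda^2$. For each $t\ge1$, apply this with $t_*=t+1$ and failure probability $\delta/(t(t+1))$. A union bound and Lemma 2 finish the proof. ∎

## D Lower bounds

**Proof of Proposition 1.** Let $e_0,\dots,e_n$ be orthonormal, and set $x_i=ae_0+be_i$, where $a,b>0$ satisfy
$$
a^2=\frac{\gamma^2-1/n}{1-1/n},\qquad b^2=1-a^2 .
$$
By symmetry, $p$ is the mean of the examples. So the dataset is non-degenerate, and $\|p\|^2=a^2+b^2/n=\gamma^2$. We have $\gamma^2/2\le a^2\le\gamma^2$ and $b^2\ge3/4$. In particular $r=b^2/(a^2t)\le1$.

Normalize the coefficients of $w$ to sum to one. Then $\|w\|^2\ge a^2+b^2/t$, and an unused example has inner product $a^2$ with $w$. The margin is at most $a/\sqrt{1+r}\le a(1-r/4)$. Therefore
$$
\operatorname{gap}(w)\ge\frac{ar}4=\frac{b^2}{4at}\ge\frac3{16\gamma t}.\qquad∎
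$$

**Proof of Proposition 2.** Here $\gamma=1/\sqrt2$ and $p=(\gamma,0)$. Let $w^{(2)}$ denote the second coordinate of $w$. By (2), $\operatorname{gap}(w)\ge\gamma|w^{(2)}|/\|w\|$.

(a) With $\beta=t/(t+1)$, the recursion (1) gives
$$
y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=(1+\beta)x_{i_t}-\beta x_{i_{t-1}} .
$$
The second coordinate of the right side has absolute value at least $\gamma$. So $|y_k^{(2)}|\ge\gamma/4$ for some $k\in\{t-1,t,t+1\}$. The vector $y_k$ is a nonnegative combination of unit vectors with total weight $k(k+3)/4\le(t+1)^2$. The claim follows.

(b) Let $\Sigma_t=\sum_{k<t}\eta_k$, so that $\|w_t\|\le\Sigma_t$. Since $|w_{t+1}^{(2)}-w_t^{(2)}|=\gamma\eta_t$, for $t\ge1$ we have
$$
\operatorname{gap}(w_t)+\operatorname{gap}(w_{t+1})\ge\frac{\eta_t}{2\Sigma_{t+1}} .
$$
Suppose that $\Sigma_\infty=\infty$. Then $\sum_{t=k}^{l-1}\eta_t/\Sigma_{t+1}\ge1-\Sigma_k/\Sigma_l$, which tends to one as $l\to\infty$ for every $k$. So the series of gaps diverges on every trajectory.

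Suppose instead that $\Sigma_\infty<\infty$, and choose $k$ with $\Sigma_k\ge\frac23\Sigma_\infty$. With positive probability, the first $k$ samples all equal $x_1$. On that event $w_t^{(2)}\ge\gamma\Sigma_\infty/3$ for all $t\ge k$, and hence $\operatorname{gap}(w_t)\ge1/6$. The series of expected gaps again diverges. ∎
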